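# A Sharp Johnson–Lindenstrauss Lemma for Rank-One Tensor Train Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work asks how small the cores of a rank-one tensor train (TT) projection $R_1\otimes\cdots\otimes R_d$ can be when they are chosen for the dataset instead of being drawn at random. The known guarantees for random cores need a number of rows per core that grows with the order $d$. We show that the pairwise distances of any $n_0$ tensors can be preserved within $1\pm\varepsilon$ using
$$O\Big(\min\Big\{n_0,\ \varepsilon^{-1}\sqrt{n_0\log(2+\varepsilon^2n_0)}\Big\}\Big)$$
rows per core, whatever the order and the mode sizes. We also show that this is optimal up to a constant factor for all $n_0\ge2$ and $\varepsilon\le10^{-3}$. The optimal size is thus the geometric mean of the number of points and the classical Johnson–Lindenstrauss dimension. For data in the TT-format, the cores are computed deterministically in polynomial time.

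## 1 Introduction

The Johnson–Lindenstrauss (JL) lemma [1] states that $n_0$ points of a Euclidean space can be mapped linearly into dimension $O(\varepsilon^{-2}\log n_0)$ with relative error $\varepsilon$ in all pairwise distances. By the lower bounds of Larsen and Nelson [2] and Alon and Klartag [3], and the recent upper bound of Jain [4], the best possible dimension is of order
$$k_{\rm JL}(n_0,\varepsilon)=\min\{n_0,\ \varepsilon^{-2}\log(2+\varepsilon^2n_0)\}.$$
Unless $\varepsilon$ is very small, a map designed for the dataset is therefore no better than a random one.

For tensors of order $d$, a dense projection matrix is too large to store. Feng, Tang, He, Zhou and Liao [5] proposed the tensor train random projection (TTRP), whose matrix has all TT-ranks equal to one:
$$R=R_1\otimes\cdots\otimes R_d,\qquad R_k\in\mathbb R^{m_k\times n_k}.\tag{1}$$
The projected data stay in the TT-format. Their storage, and the cost of computing their distances, are then governed by $m=\max_km_k$, which we call the *width*. The choice of cores is studied in [5] among i.i.d. distributions, and the Rademacher distribution is found to minimize a variance bound.

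Random maps of the form (1) are also analyzed by Iwen, Needell, Rebrova and Zare [6]. For Gaussian cores, width $O(d\varepsilon^{-2}\log n_0)$ suffices by a theorem of Ma and Solomonik [7, Theorem 3.1]. The guarantees for sketches with larger TT-ranks likewise ask for ranks that grow linearly in $d$ [8, 9]. All these maps are oblivious to the data. To our knowledge, the existence question behind the JL lemma has not been asked for (1): *what width is needed when the cores may depend on the dataset, and must it grow with the order?*

Let $m^*(n_0,\varepsilon)$ be the least width that serves all datasets of $n_0$ points and all orders. We prove that, for $n_0\ge2$ and $0<\varepsilon\le10^{-3}$,
$$c\sqrt{n_0\,k_{\rm JL}(n_0,\varepsilon)}\ \le\ m^*(n_0,\varepsilon)\ \le\ C\sqrt{n_0\,k_{\rm JL}(n_0,\varepsilon)},\tag{2}$$
where $c$ and $C$ denote positive absolute constants. There are three contributions. First, we construct cores attaining the upper bound, by a procedure whose errors do not accumulate over the modes. Second, we prove the matching lower bound, with datasets whose order is polynomial in $n_0$. Third, we give explicit data of TT-rank two that need width $\Omega(\min\{d,\sqrt{n_0}\})$ for every fixed $\varepsilon<1$.

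The upper bound builds on the rank reduction of Barvinok [10] and Pataki [11]. Like Jain [4], who adapts the walk of Lovett and Meka [12], we move through positive semidefinite matrices and freeze the constraints that reach a barrier. In [4] the errors of successive stages are added up, which is harmless because they form a geometric series. Here there are $d$ stages of equal size. We control all of them with one potential, in the manner of deterministic discrepancy walks [13]. It contains a log-determinant, a familiar surrogate for rank [14], whose concavity pays for the growth of the errors. The lower bound converts an embedding of width $m$ into an almost ordinary embedding of dimension $O(m^2/n_0)$, and then uses a counting argument modeled on [2, 3].

Section 2 fixes the notation. Section 3 constructs the projection, and section 4 proves the lower bounds. Section 5 contains concluding remarks.

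## 2 Tensor train format

All spaces are real. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\preceq$ for the semidefinite order, and $e_i$ for the standard basis vectors. A *dataset* of order $d$ is a finite subset of $\mathbb R^N=\mathbb R^{n_1}\otimes\cdots\otimes\mathbb R^{n_d}$.

### 2.1 Rank-one projections

A vector $x$ is in the TT-format with ranks at most $\hat r$ if $x(j_1,\dots,j_d)=\mathcal X_1(j_1)\cdots\mathcal X_d(j_d)$ for matrices $\mathcal X_k(j_k)$ of size at most $\hat r\times\hat r$ [15]. The map (1) acts on each core separately and does not increase the ranks. Hence $Rx$ takes $O(dm\hat r^2)$ storage, and a distance between two projected points costs $O(dm\hat r^3)$ operations [5].

With $P_k=R_k^TR_k$ we have
$$\|Rx\|^2=x^T(P_1\otimes\cdots\otimes P_d)x.$$
Choosing cores of width at most $m$ is thus the same as choosing matrices $P_k\succeq0$ of rank at most $m$.

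### 2.2 Changing one core

Let the columns of $X\in\mathbb R^{N\times q}$ be an orthonormal basis of a subspace. Once $P_1,\dots,P_{k-1}\succeq0$ are fixed, define for symmetric $E\in\mathbb R^{n_k\times n_k}$
$$\mathcal G_k(E)=X^T(P_1\otimes\cdots\otimes P_{k-1}\otimes E\otimes I\otimes\cdots\otimes I)X.\tag{3}$$
The map $\mathcal G_k$ is linear and preserves the semidefinite order. Moreover, $\mathcal G_1(I)=I$ and $\mathcal G_{k+1}(I)=\mathcal G_k(P_k)$. If the subspace is spanned by differences of $n_0$ points in the TT-format, then $\mathcal G_k$ is computed from TT dot products in time polynomial in $d$, $n_0$, $\hat r$ and $\max_kn_k$.

## 3 Data-dependent tensor train projection

**Definition 1.** A matrix $P\succeq0$ *$\varepsilon$-preserves* a finite set if $|z^TPz-\|z\|^2|\le\varepsilon\|z\|^2$ for every difference $z$ of two of its points. A map $R$ of the form (1) is an *$\varepsilon$-embedding* of a dataset if $R^TR$ $\varepsilon$-preserves it. The number $m^*(n_0,\varepsilon)$ is the least $m$ such that every dataset of at most $n_0$ points, of any order and any mode sizes, has an $\varepsilon$-embedding of width at most $m$.

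The argument of Barvinok and Pataki, applied to one mode at a time, shows that $m^*$ is finite.

**Proposition 1.** $m^*(n_0,0)\le n_0-1$ for $n_0\ge2$.

*Proof.* Let $X$ span the differences of the points, so that $q\le n_0-1$. Suppose that $\mathcal G_k(I)=I$, and choose $P_k\succeq0$ of least rank with $\mathcal G_k(P_k)=I$. If this rank exceeded $q$, a dimension count would give a nonzero symmetric $E$ with range inside that of $P_k$ and with $\mathcal G_k(E)=0$. Moving from $P_k$ along $E$ or $-E$ until an eigenvalue vanishes would lower the rank. So the rank is at most $q$, and we continue with the next mode. ∎

Allowing an error $\varepsilon$ reduces the width to roughly the square root of this bound.

**Theorem 2.** Let $0<\varepsilon\le1$, and let $z_1,\dots,z_K\in\mathbb R^{n_1}\otimes\cdots\otimes\mathbb R^{n_d}$ be unit vectors spanning a subspace of dimension $q$. There is a map (1) of width at most
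$$\bar m=68\,\varepsilon^{-1}\sqrt{q\log(e+\varepsilon^2K/q)}$$
such that $|\|Rz_i\|^2-1|\le\varepsilon$ for all $i$.

To prepare the proof, let $X$ span the $z_i$, and put $u_i=X^Tz_i$. Set
$$\Lambda=\log(e+\varepsilon^2K/q),\qquad\beta=\frac{6\Lambda}{\varepsilon},\qquad\lambda=\frac\Lambda q,\qquad S=I+\Big(\sum_iu_iu_i^T\Big)^{-1}.$$
Then $\|u_i\|=1$ and $u_i^TSu_i\le2$. For a symmetric $q\times q$ matrix $G$ with $S+G\succ0$, define the errors $\xi_i(G)=u_i^TGu_i-1$ and the potential
$$\Phi(G)=\log\Big(\frac1K\sum_i\cosh\beta\xi_i(G)\Big)+\lambda\log\frac{\det(S+G)}{\det S}.\tag{4}$$
Both terms are nonnegative when $G\succeq0$. Since $S+I\preceq2S$, we have $\Phi(I)\le\lambda q\log2\le\Lambda$.

The first term of (4) is convex and the second is concave. The next lemma shows that in every large enough subspace there is a direction where the concave term dominates.

**Lemma 3.** Let $G\succeq0$ satisfy $|\xi_i(G)|\le1$ for all $i$. Let $\mathcal G$ be a linear map from a space $\mathcal E$ to the symmetric $q\times q$ matrices, where $\dim\mathcal E\ge1+64\beta^2/\lambda$. Then there is a nonzero $E\in\mathcal E$ such that $\Phi(G+H)\le\Phi(G)$ for every scalar multiple $H$ of $\mathcal G(E)$ satisfying
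$$\beta\max_i|u_i^THu_i|\le1,\qquad-\tfrac12S\preceq H\preceq\tfrac12S.\tag{5}$$

*Proof.* We may assume that $\mathcal G$ is injective, since otherwise an element of its kernel works. Put
$$\tilde H=(S+G)^{-1/2}H(S+G)^{-1/2},\qquad\tilde u_i=(S+G)^{1/2}u_i,\qquad p_i=\frac{\cosh\beta\xi_i(G)}{\sum_j\cosh\beta\xi_j(G)}.$$
Then $\|\tilde u_i\|^2\le4$ and $u_i^THu_i=\tilde u_i^T\tilde H\tilde u_i$. Condition (5) gives $\|\tilde H\|\le1/2$.

In the first term of (4) we use $\cosh(a+b)\le(1+b^2)\cosh a+b\sinh a$ for $|b|\le1$, followed by $\log(1+x)\le x$. In the second term we apply $\log(1+x)\le x-x^2/4$, valid for $|x|\le1/2$, to the eigenvalues of $\tilde H$. Under (5) this gives
$$\Phi(G+H)-\Phi(G)\le\Phi'(G)H+\Big[\beta^2\sum_ip_i(\tilde u_i^T\tilde H\tilde u_i)^2-\frac\lambda4\|\tilde H\|_F^2\Big].\tag{6}$$

The matrices $H\in\mathcal G(\mathcal E)$ with $\Phi'(G)H=0$ form a space of dimension $L\ge64\beta^2/\lambda$. Choose a basis $H_1,\dots,H_L$ of this space for which the $\tilde H_a$ are orthonormal in the Frobenius inner product. Bessel's inequality gives
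$$\sum_a(\tilde u_i^T\tilde H_a\tilde u_i)^2\le\|\tilde u_i\|^4\le16.$$
The bracket in (6), summed over the basis, is therefore at most $16\beta^2-\lambda L/4\le0$. So it is nonpositive for some $H_a$, and by homogeneity for all multiples of $H_a$. ∎

*Proof of Theorem 2.* Let $\tau=1/(4\beta K(d+1))$. We treat the modes in order. While treating mode $k$, we keep
$$\Phi(G)\le\Lambda+2\beta\tau(k-1),\qquad\max_i|\xi_i(G)|\le\frac\varepsilon2+2\tau k.\tag{7}$$
For every $k\le d+1$, (7) implies $\Phi(G)\le2\Lambda$ and $|\xi_i(G)|\le\varepsilon$. The matrix $\mathcal G_1(I)=I$ satisfies (7) with $k=1$.

*Small changes.* Suppose that $G_0=\mathcal G_k(I)$ satisfies (7). Then $u_i^TG_0u_i\le2$ for all $i$. Summing gives $\operatorname{tr}(G_0\sum_iu_iu_i^T)\le2K$, and hence $G_0\preceq2KS$. If $\|E\|\le\tau$, then $H=\mathcal G_k(E)$ lies between $-\tau G_0$ and $\tau G_0$. Consequently,
$$|u_i^THu_i|\le2\tau\ \text{ for all }i,\quad\text{and $H$ satisfies (5).}\tag{8}$$

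*One step.* Start from $P=I_{n_k}$, and write $G=\mathcal G_k(P)$. Let $W$ be the span of the eigenvectors of $P$ with eigenvalue at least $\tau$, and suppose that $\dim W>\bar m$. Let $\mathcal I=\{i:|\xi_i(G)|\ge\varepsilon/2\}$. From $\Phi(G)\le2\Lambda$ we get $\frac12|\mathcal I|e^{3\Lambda}\le Ke^{2\Lambda}$, so that
$$|\mathcal I|\le2Ke^{-\Lambda}\le2q/\varepsilon^2.$$
Let $\mathcal E$ be the space of symmetric matrices $E$ with range in $W$ and
$$\operatorname{tr}E=0,\qquad\operatorname{tr}(PE)=0,\qquad u_i^T\mathcal G_k(E)u_i=0\quad(i\in\mathcal I).\tag{9}$$
Since $q\Lambda/\varepsilon^2\ge1$ and $64\beta^2/\lambda=2304\,q\Lambda/\varepsilon^2$,
$$\dim\mathcal E\ge\frac{\bar m^2}2-2-\frac{2q}{\varepsilon^2}\ge2308\,\frac{q\Lambda}{\varepsilon^2}\ge1+\frac{64\beta^2}\lambda.$$

Take $E$ from Lemma 3, scaled so that $\|E\|_F=\tau$, and replace $P$ by $P+E$. The new matrix is positive semidefinite, because the range of $E$ lies in $W$. By (8) and Lemma 3, the potential does not increase. The errors indexed by $\mathcal I$ do not change, and the others stay below $\varepsilon/2+2\tau$ in absolute value. So (7) persists.

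*End of the mode.* Each step keeps $\operatorname{tr}P=n_k$ and increases $\|P\|_F^2$ by $\tau^2$. Since $\|P\|_F\le\operatorname{tr}P$, we reach $\dim W\le\bar m$ within $n_k^2/\tau^2$ steps.

Define $P_k$ by setting to zero the eigenvalues of $P$ that are smaller than $\tau$. Its rank is at most $\bar m$. This truncation decreases $G$ in the semidefinite order, so the second term of (4) does not increase. By (8), each error changes by at most $2\tau$, so the first term increases by at most $2\beta\tau$. Thus $\mathcal G_k(P_k)$ satisfies (7) with $k+1$ in place of $k$.

After mode $d$, we have $|\|Rz_i\|^2-1|=|\xi_i(\mathcal G_d(P_d))|\le\varepsilon$ for all $i$. ∎

Apply Theorem 2 to the normalized differences of a dataset. Here $q\le n_0$ and $K\le n_0^2$, and $\bar m$ increases with both parameters. Therefore
$$m^*(n_0,\varepsilon)\le68\,\varepsilon^{-1}\sqrt{n_0\log(e+\varepsilon^2n_0)}.$$
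Together with Proposition 1, this proves the upper bound in (2). The order $d$ affects only the step length $\tau$. Algorithm 1 collects the steps.

> **Algorithm 1** Data-dependent tensor train projection
>
> **Input:** the TT-cores of the data points, and $\varepsilon$.
>
> For $k=1,\dots,d$:
> 1. Form $\mathcal G_k$ by (3), and set $P=I_{n_k}$.
> 2. While more than $\bar m$ eigenvalues of $P$ are at least $\tau$, take $E$ from Lemma 3 in the space defined by (9), with $\|E\|_F=\tau$, and set $P\leftarrow P+E$.
> 3. Set the eigenvalues of $P$ below $\tau$ to zero, and factor the result as $P_k=R_k^TR_k$.
>
> **Output:** the cores $R_1,\dots,R_d$.

In exact real arithmetic, with symmetric eigendecompositions counted as polynomial-time operations, the cost is polynomial in $d$, $n_0$, $\hat r$, $\max_kn_k$ and $1/\varepsilon$.

## 4 Lower bounds

We first show that a few simple tensors constrain all the cores at once. We then use them to build a mode on which every embedding must act almost as the identity. Such a mode lets us average over a continuous family of constraints, which leads to the sharp bound.

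### 4.1 Data of TT-rank two

For orthonormal vectors $v,v'$, let $\mathcal T_L(v,v')$ consist of the six tensors
$$v^{\otimes L},\quad v'^{\otimes L},\quad\Big(\frac{v\pm v'}{\sqrt2}\Big)^{\otimes L},\quad\operatorname{Re}\Big(\frac{v+\mathrm iv'}{\sqrt2}\Big)^{\otimes L},\quad\operatorname{Im}\Big(\frac{v+\mathrm iv'}{\sqrt2}\Big)^{\otimes L}.$$
The real and imaginary parts are taken after the tensor power. All six tensors have TT-ranks at most two.

**Lemma 4.** Let $P=P_1\otimes\cdots\otimes P_L$ with $P_k\succeq0$. Write the compression of $P_k$ to the span of $v,v'$, in this basis, as
$$\begin{pmatrix}t_k+w_k&b_k\\b_k&t_k-w_k\end{pmatrix}.$$
Suppose that $\alpha\|x\|^2\le x^TPx\le\alpha\kappa\|x\|^2$ for all $x\in\mathcal T_L(v,v')$, where $\alpha>0$. Then all $t_k$ are positive, and the numbers $\gamma_k=(w_k^2+b_k^2)/t_k^2$ satisfy
$$\sum_k\gamma_k\le4\log\kappa.$$

*Proof.* The first four tensors give $\prod_k(t_k\pm w_k)\ge\alpha$ and $\prod_k(t_k\pm b_k)\ge\alpha$. The last two are the real and imaginary parts of a complex unit vector $\zeta$. Their quadratic forms add up to $\zeta^*P\zeta=\prod_kt_k$, so $\alpha\le\prod_kt_k\le\alpha\kappa$. It follows that
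$$\prod_k(1-w_k^2/t_k^2)\ge\kappa^{-2},\qquad\prod_k(1-b_k^2/t_k^2)\ge\kappa^{-2}.$$
All factors are nonnegative, and the inequality $1-x\le e^{-x}$ finishes the proof. ∎

A singular compression has $\gamma_k=1$. Hence every $0.1$-embedding of the seven points $\{0\}\cup\mathcal T_d(e_1,e_2)$ in $(\mathbb R^2)^{\otimes d}$ is injective on the whole space. The total dimension $\prod_km_k$ therefore admits no bound in terms of $n_0$ and $\varepsilon$ alone, in contrast to the width.

**Proposition 5.** For $n,d\ge2$ there is a dataset of at most $2n^2$ points in $(\mathbb R^n)^{\otimes d}$, with TT-ranks at most two, such that for every $0<\varepsilon<1$ each $\varepsilon$-embedding has width
$$m\ge\min\Big\{\frac n2,\ \frac d{8\log\kappa}\Big\},\qquad\kappa=\frac{1+\varepsilon}{1-\varepsilon}.$$

*Proof.* Take $0$ and the sets $\mathcal T_d(e_i,e_j)$ for $i<j$. These are at most $1+n+4\binom n2$ points. For an $\varepsilon$-embedding, each $P_k$ has positive diagonal. Let $C_k$ be its symmetric rescaling to unit diagonal. In the notation of Lemma 4 for the pair $e_i,e_j$,
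$$C_k(i,j)^2=\frac{b_k^2}{t_k^2-w_k^2}\le\gamma_k,$$
because this fraction is at most one and $\gamma_k$ is obtained by adding $w_k^2$ to its numerator and denominator.

The matrix $C_k$ has trace $n$ and rank at most $m$, so $\|C_k\|_F^2\ge n^2/m$, which is the Welch bound [16]. Summing over $k$ and over $i\ne j$ gives $d(n^2/m-n)\le4n^2\log\kappa$. If $m\le n/2$, this yields $m\ge d/(8\log\kappa)$. ∎

### 4.2 A mode that cannot be reduced

The next lemma spreads a large mode over many modes of size two. The encoding uses the tensors known in quantum information as W states.

**Lemma 6.** Let $0<\varepsilon\le10^{-3}$ and $B\ge1$. Let $\mathcal D\subset\mathbb R^{n_1}\otimes\cdots\otimes\mathbb R^{n_d}\otimes(\mathbb R^2)^{\otimes B}$ be a finite set containing $0$. There is a dataset $\mathcal D'$ of at most $|\mathcal D|+6$ points and order $d+O(B^2/\varepsilon)$ with the following property. If $\mathcal D'$ has an $\varepsilon$-embedding of width at most $m$, then there are $P_1,\dots,P_d\succeq0$ of rank at most $m$ such that $P_1\otimes\cdots\otimes P_d\otimes I$ $14\varepsilon$-preserves $\mathcal D$.

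*Proof.* Let $\ell=\lceil288B/\varepsilon\rceil$ and $L=2B\ell$. Let $f_k\in(\mathbb R^2)^{\otimes2\ell}$ have the factor $e_2$ in position $k$ and $e_1$ elsewhere. Define an isometry $V:\mathbb R^2\to(\mathbb R^2)^{\otimes2\ell}$ by
$$Ve_1=\ell^{-1/2}\sum_{k\le\ell}f_k,\qquad Ve_2=\ell^{-1/2}\sum_{k>\ell}f_k.$$
Fix a unit vector $x_0$ in the first $d$ modes, and set
$$\mathcal D'=(I\otimes V^{\otimes B})\mathcal D\ \cup\ \big(x_0\otimes\mathcal T_L(e_1,e_2)\big).$$

Suppose that $P\otimes Q$ $\varepsilon$-preserves $\mathcal D'$, where $P=P_1\otimes\cdots\otimes P_d$ and $Q=Q_1\otimes\cdots\otimes Q_L$. Then $x_0^TPx_0>0$, and Lemma 4 applies to $Q$ with $\kappa=(1+\varepsilon)/(1-\varepsilon)$. It gives $\sum_k\gamma_k\le9\varepsilon$. In particular, $\sqrt{\gamma_k}\le1/10$.

By moving positive scalars into $P_1$, we may assume that $t_k+w_k=1$ for each $Q_k$. Then $t_k\le10/9$. Putting $g_k=-2w_k-b_k^2$, we get
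$$b_k^2\le\tfrac54\gamma_k,\qquad|g_k|\le3\sqrt{\gamma_k}.$$

Let $Q^{(a)}$ be the Kronecker product of the $a$-th group of $2\ell$ consecutive factors of $Q$. With indices taken in this group, the matrix with entries $f_k^TQ^{(a)}f_l$ is $I+bb^T+\operatorname{diag}(g_k)$. Hence $\|V^TQ^{(a)}V-I\|$ is at most the sum of $b_k^2+|g_k|/\ell$ over the group. By the Cauchy–Schwarz inequality,
$$\sum_{a=1}^B\|V^TQ^{(a)}V-I\|\le\frac{45}4\varepsilon+\frac3\ell\sqrt{9\varepsilon L}\le12\varepsilon.$$
So $Q'=\bigotimes_aV^TQ^{(a)}V$ has its spectrum in $[1-12\varepsilon,e^{12\varepsilon}]$, and
$$e^{-12\varepsilon}P\otimes Q'\preceq P\otimes I\preceq(1-12\varepsilon)^{-1}P\otimes Q'.$$
Since $P\otimes Q'$ $\varepsilon$-preserves $\mathcal D$, the claim follows. ∎

### 4.3 From width to dimension

We need two tools. The first is the Brascamp–Lieb inequality [17, Theorem 5.1]: *if a probability density on $\mathbb R^D$ is the product of a log-concave function and $\exp(-h^TMh/2)$, where $M\succ0$, then its covariance is at most $M^{-1}$ in the semidefinite order.*

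The second is a quantitative form of a subspace design [18], proved in Appendix A. Let $\mathbb S_n$ be the space of traceless symmetric $n\times n$ matrices, with the Frobenius norm.

**Lemma 7.** Let $n\ge2$, $D\ge n^2$ and $\eta=D^{-3/2}/8$. There are $O(D^2\log D)$ linear maps $T_j:\mathbb S_n\to\mathbb R^D$ of norm at most one with the following property. For every $U\in\mathbb R^{D\times n^2}$ with orthonormal columns, some $j$ satisfies
$$\|U^TT_j\Delta\|\ge\eta\|\Delta\|_F\qquad\text{for all }\Delta\in\mathbb S_n.$$

We now build data for which each core multiplies a fixed measure by an affine function. Singular cores give nonconstant functions, and their product confines the measure to about $m^2$ directions. Concentrating a measure by repeated affine tilts is the mechanism of stochastic localization [19]. Here the tilts are chosen by the embedding.

**Proposition 8.** Let $0<\varepsilon\le10^{-3}$, let $m,q,s$ be positive integers with $(m+1)^2\le qs$, and let $u_1,\dots,u_p\in\mathbb R^q$. There is a dataset of at most $p+8$ points, of order polynomial in $qs$ and $1/\varepsilon$, with the following property. If it has an $\varepsilon$-embedding of width at most $m$, then $\{0,u_1,\dots,u_p\}$ is $14\varepsilon$-preserved by a matrix
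$$A^TA+\Gamma,\qquad A\in\mathbb R^{s\times q},\quad0\preceq\Gamma\preceq6I,\quad\operatorname{tr}\Gamma\le\frac{6(m+1)^2}s.\tag{10}$$

*Proof.* Put $n=m+1$ and $D=qs$, and identify $\mathbb R^D$ with the $s\times q$ matrices $h$. Let $\mu$ be the standard Gaussian measure conditioned on $(-1,1)^D$. Its coordinates are independent and centered, with variance $\nu\ge e^{-1/2}/3>1/5$. Let $T_1,\dots,T_d$ list the maps of Lemma 7, each repeated $\rho=\lceil12D^2n^4/\eta^2\rceil$ times, and let $N=n^d$.

*The dataset.* For $h$ in the cube, the matrices
$$\sigma_k(h)=\frac1n\Big(I+\frac{T_k^*h}{2\sqrt D}\Big),\qquad\sigma(h)=\sigma_1(h)\otimes\cdots\otimes\sigma_d(h)$$
are positive definite with trace one. Let $\psi(h)\in\mathbb R^N\otimes\mathbb R^N$ be the vectorization of $\sigma(h)^{1/2}$, that is, its standard purification. Then $\psi(h)^T(P\otimes I)\psi(h)=\operatorname{tr}(P\sigma(h))$.

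In $\mathbb R^N\otimes L^2(\mu;\mathbb R^N\otimes\mathbb R^s)$ define
$$x_*(h)=\psi(h)\otimes e_1,\qquad x_u(h)=\psi(h)\otimes\frac{hu}{\sqrt{\nu s}}\quad(u\in\mathbb R^q).$$
These vectors span at most $q+1$ dimensions, so they lie in $\mathbb R^N\otimes\mathcal H$ for a subspace $\mathcal H$ of dimension at most $(q+1)N$. Embed $\mathcal H$ isometrically in $(\mathbb R^2)^{\otimes B}$, where $B=\lceil\log_2((q+1)N)\rceil$. For every $P\succeq0$ on $\mathbb R^N$,
$$x_*^T(P\otimes I)x_*=\int\operatorname{tr}(P\sigma(h))\,d\mu=:Z,\qquad x_u^T(P\otimes I)x_u=\frac1{\nu s}\int\|hu\|^2\operatorname{tr}(P\sigma(h))\,d\mu.\tag{11}$$
Taking $P=I$ shows that $\|x_*\|=1$ and that $u\mapsto x_u$ is a linear isometry. Our dataset is the set $\mathcal D'$ of Lemma 6 for $\mathcal D=\{0,x_*,x_{u_1},\dots,x_{u_p}\}$. Its size and order are as stated.

*The tilted measure.* An $\varepsilon$-embedding of width at most $m$ gives a matrix $P=P_1\otimes\cdots\otimes P_d$ such that $P\otimes I$ $14\varepsilon$-preserves $\mathcal D$. Every $P_k$ is singular, since $m<n$. Also $|Z-1|\le14\varepsilon$, so no $P_k$ is zero.

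Let $\pi$ be the probability measure with density $\operatorname{tr}(P\sigma(h))/Z$ with respect to $\mu$. By (11), the matrix
$$G=\frac Z{\nu s}\,\mathbb E_\pi[h^Th]$$
$14\varepsilon$-preserves $\{0,u_1,\dots,u_p\}$.

Put $\Delta_k=P_k/\operatorname{tr}P_k-I/n\in\mathbb S_n$ and $v_k=T_k\Delta_k/(2\sqrt D)$. We have $1/n\le\|\Delta_k\|_F\le1$, where the lower bound holds because $-1/n$ is an eigenvalue of $\Delta_k$. Furthermore,
$$\operatorname{tr}(P\sigma(h))=\prod_k\frac{\operatorname{tr}P_k}n\big(1+\langle v_k,h\rangle\big),\qquad|\langle v_k,h\rangle|\le\tfrac12.$$
On the cube, the negative logarithm of the Lebesgue density of $\pi$ therefore has Hessian
$$I+\sum_k\frac{v_kv_k^T}{(1+\langle v_k,h\rangle)^2}\succeq I+\tfrac49\Theta,\qquad\Theta=\sum_kv_kv_k^T\in\mathbb R^{D\times D}.$$
The cube is convex, so the Brascamp–Lieb inequality gives $\operatorname{Cov}(\pi)\preceq(I+\frac49\Theta)^{-1}$.

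*The covariance is small.* Let the columns of $U$ be orthonormal eigenvectors of $\Theta$ for its $n^2$ smallest eigenvalues. By Lemma 7, at least $\rho$ indices $k$ satisfy $\|U^TT_k\Delta_k\|\ge\eta/n$. Hence
$$\operatorname{tr}(U^T\Theta U)\ge\frac{\rho\eta^2}{4Dn^2}\ge3Dn^2.$$
So at most $n^2-1$ eigenvalues of $\Theta$ are smaller than $3D$. It follows that
$$\operatorname{Cov}(\pi)\preceq I,\qquad\operatorname{tr}\operatorname{Cov}(\pi)\le n^2-1+\frac D{1+4D/3}\le n^2.\tag{12}$$

Let $\bar h=\mathbb E_\pi h$. Then $G=A^TA+\Gamma$, where
$$A=\sqrt{\frac Z{\nu s}}\ \bar h,\qquad\Gamma=\frac Z{\nu s}\,\mathbb E_\pi[(h-\bar h)^T(h-\bar h)].$$
By (12), each of the $s$ coordinates of $hu$ has variance at most $\|u\|^2$. Since $Z/\nu\le6$, we get $\Gamma\preceq6I$. The trace bound in (12) gives $\operatorname{tr}\Gamma\le6n^2/s$. ∎

### 4.4 The sharp bound

The lower bounds of [2, 3] cannot be applied to (10) directly, because $\Gamma$ may act as the identity on a subspace of dimension much larger than $s$. We use basis vectors and sparse vectors as in [2], but spread them over a dimension proportional to the number of points. The rounding step follows [3].

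**Theorem 9.** For $n_0\ge2$ and $0<\varepsilon\le10^{-3}$,
$$m^*(n_0,\varepsilon)\ge c\min\Big\{n_0,\ \varepsilon^{-1}\sqrt{n_0\log(2+\varepsilon^2n_0)}\Big\}.$$
The bound holds already for datasets whose order is polynomial in $n_0$.

*Proof.* Fix absolute constants $\delta,\omega,\theta\in(0,1)$, in this order, such that
$$\delta\Big(1+\log_2\frac e\delta\Big)\le\frac14,\qquad4\omega\log\frac{15}\omega\le\frac14,\qquad2^{1-1/(1152\omega)}\le\frac\delta4,\qquad\theta=\Big(\frac\delta{9216}\Big)^2.$$
Since $m^*\ge1$, we may assume that $n_0$ exceeds a large absolute constant. Set
$$q=\Big\lfloor\frac{n_0-8}2\Big\rfloor,\qquad t=\min\{q,\lfloor10^{-6}\varepsilon^{-2}\rfloor\},\qquad\Lambda_0=\log\frac{2q}t,\qquad s=\lceil\omega t\Lambda_0\rceil.$$
We have $\Lambda_0\ge\log2$. Concavity in $t\in[1,q]$ gives $t\Lambda_0\ge\log(2q)\ge1/\omega$, so $s\le2\omega t\Lambda_0$.

Let $\varepsilon_1=10^{-3}/\sqrt t$, which lies in $[\varepsilon,10^{-3}]$, and let $m=\lfloor\sqrt{\theta qs}\rfloor-1\ge1$. We show that some dataset has no $\varepsilon_1$-embedding of width at most $m$.

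*A family of datasets.* Consider the $q\times q$ matrices $Y$ whose columns $y_j$ each have exactly $t$ nonzero entries, equal to $\pm1/\sqrt t$. There are $(\binom qt2^t)^q\ge e^{qt\Lambda_0}$ of them. For a uniformly random $Y$, the columns are independent and $\mathbb E[y_jy_j^T]=I/q$, so $\mathbb E\|Y^TY\|_F^2<2q$. Let $\mathcal Y$ be the set of those $Y$ with $\|Y^TY\|_F^2\le4q$. By Markov's inequality,
$$|\mathcal Y|\ge\tfrac12e^{qt\Lambda_0}.\tag{13}$$

For each $Y\in\mathcal Y$, apply Proposition 8 with accuracy $\varepsilon_1$ to the $2q$ vectors $e_i,y_j$. This gives a dataset of at most $n_0$ points, of order polynomial in $n_0$. Suppose that all these datasets have $\varepsilon_1$-embeddings of width at most $m$.

Fix $Y$, take $A$ and $\Gamma$ from (10), and put $a_i=Ae_i$ and $a_j'=Ay_j$. These vectors of $\mathbb R^s$ have norm at most $2$. Polarization gives
$$\big|Y(i,j)-\langle a_i,a_j'\rangle-(\Gamma Y)(i,j)\big|\le42\varepsilon_1\le\frac1{8\sqrt t}.\tag{14}$$

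*The remainder affects few entries.* Since $\Gamma\preceq6I$ and $\operatorname{tr}\Gamma\le6\theta q$,
$$\|\Gamma Y\|_F^2\le\|\Gamma^2\|_F\|YY^T\|_F\le36\sqrt{\theta q}\cdot2\sqrt q=72\sqrt\theta\,q.$$
So at most $4608\sqrt\theta\,qt=\delta qt/2$ entries of $\Gamma Y$ exceed $1/(8\sqrt t)$ in absolute value.

*Rounding affects few entries.* Round every coordinate of the vectors $a_i$ and $a_j'$, independently and without bias, to an adjacent multiple of $\omega/\sqrt s$. The rounded vectors $\tilde a_i,\tilde a_j'$ have norm at most $3$, and
$$\langle\tilde a_i,\tilde a_j'\rangle-\langle a_i,a_j'\rangle=\langle\tilde a_i-a_i,\tilde a_j'\rangle+\langle a_i,\tilde a_j'-a_j'\rangle.$$
Apply Hoeffding's inequality to both terms, conditioning on $\tilde a_j'$ in the first. Each exceeds $1/(16\sqrt t)$ in absolute value with probability at most $2\exp(-s/(1152\omega^2t))$. The expected number of pairs with rounding error above $1/(8\sqrt t)$ is therefore at most
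$$4q^2e^{-\Lambda_0/(1152\omega)}=2qt\,e^{\Lambda_0(1-1/(1152\omega))}\le\frac{\delta qt}2.$$

Fix a rounding with at most $\delta qt/2$ such pairs. By (14), $\langle\tilde a_i,\tilde a_j'\rangle$ is within $3/(8\sqrt t)$ of $Y(i,j)$ for all but at most $\delta qt$ pairs. For these pairs, $Y(i,j)$ is the element of $\{0,\pm1/\sqrt t\}$ nearest to the inner product. Thus $Y$ is determined by the rounded vectors and a list of at most $\delta qt$ corrections.

*Counting.* The grid cubes centered at points of norm at most $3$ lie in the ball of radius $7/2$. The unit ball of $\mathbb R^s$ has volume at most $(2\pi e/s)^{s/2}$, so there are at most $(15/\omega)^s$ such points. The rounded vectors can thus be chosen in at most $(15/\omega)^{2qs}\le e^{qt\Lambda_0/4}$ ways. The number of lists of corrections is at most
$$\sum_{j\le\delta qt}\binom{q^2}j2^j\le\Big(\frac{2eq}{\delta t}\Big)^{\delta qt}\le e^{qt\Lambda_0/4}.$$
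Hence $|\mathcal Y|\le e^{qt\Lambda_0/2}$, which contradicts (13).

We conclude that $m^*(n_0,\varepsilon)\ge m+1\ge\frac12\sqrt{\theta\omega\,qt\Lambda_0}$. If $t=q$, this is at least a constant times $n_0$. Otherwise $t\ge\varepsilon^{-2}/(2\cdot10^6)$ and $2q/t\ge\max\{2,\varepsilon^2n_0\}$. Then $\Lambda_0\ge\frac12\log(2+\varepsilon^2n_0)$, and the stated bound follows. ∎

This completes the proof of (2). Table 1 compares the bounds. The order-independent width improves on the guarantee for Gaussian cores once $d$ exceeds a constant times $\varepsilon\sqrt{n_0/\log n_0}$. For fixed $\varepsilon<1$, the table also shows that the optimal width at each order $d\ge2$ is $\min\{d,\sqrt{n_0}\}$, up to a factor $O(\log n_0)$.

**Table 1.** Width of an $\varepsilon$-embedding of $n_0$ points.

| Cores | Data | Width |
|---|---|---|
| Gaussian [7] | order $d$ | $O(d\varepsilon^{-2}\log n_0)$ |
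| Exact rank reduction (Proposition 1) | any order | at most $n_0-1$ |
| Theorem 2 with Proposition 1 | any order | $O(\sqrt{n_0k_{\rm JL}})$ |
| Arbitrary (Theorem 9) | worst case, $\varepsilon\le10^{-3}$ | $\Omega(\sqrt{n_0k_{\rm JL}})$ |
| Arbitrary (Proposition 5) | worst case of order $d$ and TT-rank two, $\varepsilon\le1/2$ | $\Omega(\min\{d/\varepsilon,\sqrt{n_0}\})$ |

## 5 Conclusion

When the cores of a rank-one tensor train projection are chosen for the dataset, their size need not depend on the order of the tensors. The optimal order-independent width is the geometric mean of the number of points and the JL dimension, which is $\Theta(\sqrt{n_0\log n_0})$ for small fixed $\varepsilon$. A width logarithmic in $n_0$ is impossible at high order, even for data of TT-rank two.

These results are theoretical. We have not optimized the constants or the step length, and we have not tested Algorithm 1 numerically. We also give no useful bound on the TT-ranks of the datasets in Theorem 9. It remains open whether the factor $\sqrt{k_{\rm JL}}$ in (2) is needed for data of bounded TT-rank.

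## Appendix A Proof of Lemma 7

Identify $\mathbb S_n$ isometrically with $\mathbb R^{D_0}$, where $D_0=n(n+1)/2-1$ satisfies $2\le D_0\le n^2-2$. Let $F$ be a $D\times D_0$ standard Gaussian matrix, and put $T=F/\|F\|$.

For fixed $U$, the matrix $U^TF$ is an $n^2\times D_0$ standard Gaussian matrix. The formula for the mean of an inverse Wishart matrix [20, Proposition 10.1] gives
$$\mathbb E\|(U^TF)^\dagger\|_F^2=\frac{D_0}{n^2-D_0-1}\le D.$$
Also $\mathbb E\|F\|_F^2\le D^2$. By Markov's inequality, with probability at least $1/2$ we have both $\|(U^TF)^\dagger\|\le2\sqrt D$ and $\|F\|\le2D$. On this event the least singular value of $U^TT$ is at least $2\eta$.

The matrices $U$ with orthonormal columns have an $\eta$-net in the spectral norm with at most $(3/\eta)^{D^2}$ elements. Take $\lceil D^2\log_2(3/\eta)\rceil+1$ independent copies $T_j$ of $T$. By a union bound, with positive probability every $U$ in the net has some $j$ for which $U^TT_j$ has least singular value at least $2\eta$. Passing from the net to an arbitrary $U$ loses at most $\eta$. ∎
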